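# Regular Splitting Weights and the Global Accuracy of Potential Reduction for Quadratic Programming with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close to the global minimum a potential reduction method comes on a nonconvex quadratic program with box constraints. The method starts at the analytic center and lowers the barrier parameter gradually. At each stage it descends to a point that satisfies a second order condition. With the usual logarithmic barrier it reaches an $\epsilon$-minimum solution with $\epsilon=1-\Theta(1/\log n)$, and this order is sharp even for the exact central path. Suppose next that the problem is homogenized and the barrier is weighted by a diagonal regular splitting of nearly least trace, which takes one semidefinite program. Then $\epsilon=3/4$ is reached in every dimension, with $O(n)$ ellipsoid subproblems. For concave quadratic forms and least-trace weights, a Gaussian barrier gives $\epsilon$ arbitrarily close to the NP-hardness threshold $1-2/\pi$. For indefinite forms, a barrier built from two least-trace splittings gives $\epsilon=3/7$, provided that each stage ends at a local minimizer.

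*Key words:* Nonconvex quadratic programming, Regular splitting, Potential reduction, Central path, Approximation bound.

## 1. Introduction

After an affine change of variables, a quadratic program with box constraints reads
$$QPB:\qquad \min\ q(x)=\tfrac12x^THx+c^Tx\quad\text{s.t. } x\in\Omega=[-1,1]^n,$$
where $H$ is symmetric and $q$ is not constant. Let $l_e$ and $u_e$ be the least and greatest values of $q$ on $\Omega$, so that $l_e\le0\le u_e$. A point $x\in\Omega$ is an *$\epsilon$-minimum solution* if $q(x)-l_e\le\epsilon(u_e-l_e)$.

The potential reduction method of Ye [16] and its regular splitting version by Wei [14] aim at a point that is either an $\epsilon$-minimum solution or an $\epsilon$-KKT solution. The second outcome says nothing about the objective value. Even a strict local minimizer can have relative error arbitrarily close to one: take $x=(1,1)$ for $q=-(x_1-x_2)^2-\eta(x_1+x_2)$ with small $\eta>0$. We therefore ask for which $\epsilon$ potential reduction can guarantee the *first* outcome.

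The guarantee that we know for interior methods comes from one ellipsoid at the analytic center [5,15], and on the box it is $\epsilon=1-1/n$. Sharp constants for one-ellipsoid methods are studied in [18]. Continuation in a barrier parameter has been used as a global heuristic [3], but we know of no worst-case ratio for it. Constant ratios have come from lifting the problem and rounding. Nesterov [10] and Ye [17] obtained $\epsilon=4/7$ by randomized rounding of a semidefinite relaxation, and roundings of this kind can be derandomized [7]. For concave quadratic forms Nesterov's error is $1-2/\pi$, and a smaller constant is NP-hard to achieve [2]. Second order points of low-rank liftings are analyzed in [8,19]. For concave forms, [19] obtains the error $1-4/\pi^2$ from rank two followed by hyperplane rounding.

We show that descent inside the box, with no rounding, has guarantees of the same kind. The barrier parameter is lowered geometrically to a sufficiently small value, and each stage ends at a point satisfying a second order condition. The results are as follows.

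- With the unweighted logarithmic barrier, $\epsilon=1-1/(160\log_2 8n)$ for every QPB problem. The order $1/\log n$ is sharp (Theorems 3.2 and 3.3).
- Homogenize the problem and weight the barrier by a diagonal regular splitting of $-H$ of nearly least trace. Then $\epsilon=3/4$. Moreover, every local minimizer of one fixed potential is a $9/10$-minimum solution (Theorem 3.6).
- For concave forms and least-trace weights, a barrier kernel $\phi$ satisfying a convexity condition gives, in the limit of fine schedules, $1-\epsilon=2\int_0^1\phi'/\phi''$. This is about $0.386$ for the logarithm, about $0.591$ for the entropy, and exactly $2/\pi$ for a Gaussian kernel (Theorem 4.2).
- For indefinite forms, a barrier built from least-trace splittings of $H$ and $-H$ gives $\epsilon=3/7$ along descending sequences of local minimizers (Theorem 4.4).

Our method differs from that of [14] in two ways. The parameter changes gradually instead of being fixed by the target accuracy. Also, the splitting supplies the weights of the barrier, while the subproblem keeps the full matrix $H$. Computing the weights is a semidefinite program, but its matrix solution appears only in the proofs. Iteration bounds are proved for the logarithmic barrier only (Theorem 3.7).

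The idea is that a point satisfying the second order condition must have a large barrier value. Each reduction of the parameter then turns part of that value into a decrease of $q$. Several ingredients have precedents. Testing a second order condition against a semidefinite solution is done in [8]. Following negative curvature outward from the center is the idea of Subag [13] for random objectives, and [6] carries it to the cube with a potential defined by a Legendre transform. The Gaussian profile in Section 4 also drives the randomized rounding of Eldan and Naor [4]. Lemma 3.4 is a known rounding estimate.

## 2. Weighted potential function and potential reduction algorithm

We write $\Omega^0$ for the interior of $\Omega$, $e$ for the vector of ones, and $A\bullet B=\operatorname{tr}(AB)$.

**Definition 1.** A *kernel* is an even $C^2$ function $\phi$ on $(-1,1)$ such that $\phi(0)=0$, $\phi''(0)=1$, and $\phi''$ increases strictly to $\infty$ on $[0,1)$. For positive weights $W=\operatorname{diag}(\omega_i)$ and $\mu>0$, set
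$$\Phi(x)=\sum_{i=1}^n\omega_i\phi(x_i),\qquad P_\mu(x)=q(x)+\mu\Phi(x).$$

The *logarithmic kernel* is
$$\phi(t)=-\tfrac12\log(1-t^2),\qquad \phi'(t)=\frac t{1-t^2},\qquad\phi''(t)=\frac{1+t^2}{(1-t^2)^2}.\tag{2.1}$$
For this kernel and $W=I$, the potential function of [14,16] is $F=(n+\rho)\log(q-w)+2\Phi$ up to a constant, where $w<l_e$. Put $\mu=2(q(x)-w)/(n+\rho)$. Concavity of the logarithm gives
$$F(y)-F(x)\le\frac2\mu\,\big(P_\mu(y)-P_\mu(x)\big).$$
Thus a step from $x$ that reduces $P_\mu$ also reduces $F$, and a local minimizer $x$ of $F$ is a local minimizer of $P_\mu$.

**Definition 2.** Let $0.99\le\sigma<1$, let $\mu_0>0$ satisfy $H+\mu_0W\succeq0$, and put $\mu_k=\sigma^k\mu_0$. A sequence $x^0=0,x^1,\dots,x^K$ in $\Omega^0$, with $K\ge1$, is *admissible* if for $1\le k\le K$
$$P_{\mu_k}(x^k)\le P_{\mu_k}(x^{k-1}),\tag{2.2a}$$
$$H+\mu_{k-1}\nabla^2\Phi(x^k)\succeq0.\tag{2.2b}$$

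Every local minimizer of $P_{\mu_k}$ satisfies (2.2b). Using $\mu_{k-1}$ there leaves a tolerance for a finite algorithm.

**Proposition 1.** Let $x(\mu)$, $\mu>0$, be a $C^1$ curve of local minimizers of $P_\mu$ that tends to $0$ as $\mu\to\infty$. Then $x^0=0$ and $x^k=x(\mu_k)$, $1\le k\le K$, form an admissible sequence.

*Proof.* Differentiating $\nabla P_\mu(x(\mu))=0$ gives $\nabla^2P_\mu\dot x=-\nabla\Phi$. Hence $\dot\Phi=-\dot x^T\nabla^2P_\mu\dot x\le0$. For $\mu\ge\mu_k$ it follows that $\frac d{d\mu}P_{\mu_k}(x(\mu))=(\mu_k-\mu)\dot\Phi\ge0$, which gives (2.2a). ∎

For the logarithmic kernel, an admissible sequence is computed as follows.

**Algorithm A.** Choose $W,\mu_0,K$. Set $\sigma=0.99$, $\alpha=(1-\sigma)/4$, $\omega_{\min}=\min_i\omega_i$, $x=0$ and $k=1$.

(i) Find a global solution $p$ of
$$\min\ \nabla P_{\mu_k}(x)^Tp+\tfrac12p^T\nabla^2P_{\mu_k}(x)p\quad\text{s.t. }\ \tfrac12p^T\nabla^2\Phi(x)p\le\tfrac12\alpha^2\omega_{\min},\tag{2.3}$$
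together with its multiplier $\lambda\ge0$.

(ii) If $\lambda>\mu_{k-1}-\mu_k$, replace $x$ by $x+p$ and go to (i).

(iii) Set $x^k=x$. Stop if $k=K$. Otherwise increase $k$ by one and go to (i).

**Proposition 2.** Algorithm A produces an admissible sequence after at most $K+|l_e|/(\alpha^3\mu_K\omega_{\min})$ subproblems.

*Proof.* Let $G=\nabla^2\Phi(x)$. The optimality conditions of (2.3) are [9]
$$H+(\mu_k+\lambda)G\succeq0,\qquad (H+(\mu_k+\lambda)G)p=-\nabla P_{\mu_k}(x),$$
with the constraint active if $\lambda>0$. So (2.2b) holds in step (iii).

When a step is taken, $\lambda>4\alpha\mu_k$, and the optimal value of (2.3) is at most $-\frac12\lambda p^TGp\le-2\alpha^3\mu_k\omega_{\min}$. Put $a_i=p_i/(1-x_i)$ and $b_i=p_i/(1+x_i)$. Then $\frac12(a_i^2+b_i^2)=\phi''(x_i)p_i^2\le\alpha^2$, so $x+p\in\Omega^0$. Since $|\log(1-a)+a+a^2/2|\le\frac23|a|^3$ for $|a|\le\frac12$, the error of the quadratic model is at most $\mu_k\alpha\,p^TGp=\alpha^3\mu_k\omega_{\min}$.

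Each step therefore lowers the potential by at least $\alpha^3\mu_K\omega_{\min}$. Lowering $\mu$ does not raise the potential, which starts at $0$ and stays at least $l_e$. ∎

When we choose weights we shall assume $c=0$. This costs one variable. Indeed, the form $\hat q(x_0,x)=\frac12x^THx+x_0c^Tx$ on $[-1,1]^{n+1}$ is affine in $x_0$ and satisfies $\hat q(\pm1,x)=q(\pm x)$. So it has the same $l_e$ and $u_e$, and $\min\{q(x),q(-x)\}\le\hat q(x_0,x)$.

**Definition 3.** A *regular splitting* of a symmetric matrix writes it as $H_1+H_2$ with $H_1-H_2\succeq0$; we allow the semidefinite case. For nonnegative diagonal matrices $D$ and $D'$, the choice $H_1=D/2$ gives a regular splitting of $-H$ exactly when $D+H\succeq0$. The choice $H_1=D'/2$ gives one of $H$ exactly when $D'-H\succeq0$. From now on $D=\operatorname{diag}(d_i)$ and $D'=\operatorname{diag}(d_i')$ denote such matrices of least trace, and $\tau=\operatorname{tr}D$, $\tau'=\operatorname{tr}D'$.

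**Proposition 3.** There are $X,X'\succeq0$, with diagonal entries at most one, such that
$$H\bullet X=-\tau,\qquad (D+H)X=0,\qquad d_i(1-X_{ii})=0,\qquad H\bullet X'=\tau'.\tag{2.4}$$
If $c=0$, then $l_e\ge-\tau/2$.

*Proof.* The problem defining $\tau$ is dual to $\max\{-H\bullet X: X\succeq0,\ X_{ii}\le1\}$, and both problems are strictly feasible. Strong duality and complementary slackness give $X$, and $X'$ is obtained in the same way. Finally, $x^THx\ge-x^TDx\ge-\tau$ on $\Omega$. ∎

## 3. Accuracy and complexity of the algorithm

For $\mu,\nu>0$ define
$$\beta(\mu)=\inf\{\Phi(x):x\in\Omega^0,\ H+\mu\nabla^2\Phi(x)\succeq0\},\qquad B(\nu)=\int_0^\infty\beta(\max\{\mu,\nu\})\,d\mu.$$
The set in the infimum is nonempty because $\phi''$ is unbounded. Both functions are nonnegative and nonincreasing, and $\beta(\mu)=0$ for $\mu\ge\mu_0$.

**Lemma 3.1.** For any kernel and weights, every admissible sequence satisfies
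$$q(x^K)\le-\sigma^2B(\mu_{K-1}).$$

*Proof.* By (2.2a),
$$P_{\mu_k}(x^k)\le P_{\mu_{k-1}}(x^{k-1})-(\mu_{k-1}-\mu_k)\Phi(x^{k-1}).$$
Summing over $k$ gives
$$-q(x^K)\ge\sum_{k=1}^{K-1}(\mu_k-\mu_{k+1})\Phi(x^k)+\mu_K\Phi(x^K).$$
Let $\bar\beta(\mu)=\beta(\max\{\mu,\mu_{K-1}\})$. By (2.2b), the right side is at least $\sum_{k=1}^\infty(\mu_k-\mu_{k+1})\bar\beta(\mu_{k-1})$. For $k\ge2$ we have $\mu_k-\mu_{k+1}=\sigma^2(\mu_{k-2}-\mu_{k-1})$, so the $k$-th term is at least $\sigma^2\int_{\mu_{k-1}}^{\mu_{k-2}}\bar\beta$. These intervals cover $(0,\mu_0]$. ∎

In the rest of this section the kernel is (2.1). The infimum defining $\beta$ is then attained, since $\Phi$ has compact level sets.

**Theorem 3.2.** Let $H$ and $c$ be arbitrary, $W=I$, and $L=\log_2 8n$. Every admissible sequence with $\mu_{K-1}\le(u_e-l_e)/(6nL)$ satisfies
$$u_e-q(x^K)\ge\frac{u_e-l_e}{160L}.$$

*Proof.* Write $\nu=\mu_{K-1}$ and $B=B(\nu)$, and let $\bar\beta$ be as above. Let $J$ be the least even integer with $2^{J-1}\ge n$, so that $2\le J\le L$. Put $\nu_j=6B\,2^{-j}$. For $0\le j<J$ choose $y^j$ with
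$$\Phi(y^j)=\bar\beta(\nu_j),\qquad H+\max\{\nu_j,\nu\}\nabla^2\Phi(y^j)\succeq0.\tag{3.1}$$

Call the index $i$ *stiff* at level $j$ if $\phi''(y_i^j)>3$. In that case $(y_i^j)^2>1/3$ and $\phi(y_i^j)>1/5$. So at most $5\bar\beta(\nu_j)$ indices are stiff at level $j$. Since $\mu\bar\beta(\mu)\le B$ for all $\mu$, we have $\bar\beta(\nu_0)\le1/6$; if $B=0$, then $\bar\beta$ vanishes identically. Hence no index is stiff at level $0$.

Let $S_j$ be the set of indices for which $j$ is the last level at which they are not stiff. These sets partition $\{1,\dots,n\}$, and $|S_j|\le5\bar\beta(\nu_{j+1})$ for $j\le J-2$. Let $z$ be a global minimizer of $q$, and let $z^j$ agree with $z$ on $S_j$ and vanish elsewhere. By (3.1),
$$-(z^j)^THz^j\le3(\nu_j+\nu)|S_j|.$$
Since $\nu_j=4(\nu_{j+1}-\nu_{j+2})$, we have $\sum_j\nu_j\bar\beta(\nu_{j+1})\le4B$. Also $n\nu_{J-1}\le6B$. Therefore
$$Q_1:=-\sum_j(z^j)^THz^j\le60B+18B+3n\nu.\tag{3.2}$$

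It remains to bound $Q_2:=-\sum_{j\ne l}(z^j)^THz^l$. Choose signs $\varepsilon_0,\dots,\varepsilon_{J-1}$ uniformly among those with sum zero, so that $E\varepsilon_j\varepsilon_l=-1/(J-1)$ for $j\ne l$. The point $\xi=\sum_j\varepsilon_jz^j$ lies in $\Omega$, and $\xi^TH\xi=q(\xi)+q(-\xi)\le2u_e$. Taking expectations gives $Q_2\le(J-1)(Q_1+2u_e)$.

Finally, $z^THz=l_e+q(-z)\le l_e+u_e$. Hence
$$u_e-l_e\le2u_e+Q_1+Q_2\le J(Q_1+2u_e)\le L(78B+2u_e)+\tfrac12(u_e-l_e).$$
Since $\sigma^2\ge0.98$, this gives $u_e-l_e\le160L(u_e+\sigma^2B)$. Now apply Lemma 3.1. ∎

**Theorem 3.3.** Let $W=I$. For every even $n$ there is a concave QPB problem with the following property. The minimizers of $P_\mu$ for large $\mu$ extend to a smooth curve $x(\mu)$, $\mu>0$, of nondegenerate local minimizers, and
$$u_e-q(x(\mu))\le\frac{8(u_e-l_e)}{\log n}\qquad\text{for all }\mu>0.$$
Hence the order in Theorem 3.2 cannot be improved.

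*Proof.* Let $n=2m$, $h=\sum_{i=1}^m1/i$, and
$$q(x)=-\sum_{i=1}^m\frac{x_i-x_{m+i}}i-\frac18\Big(\sum_{i=1}^m\frac{x_i+x_{m+i}}i\Big)^2.$$
Define $x(\mu)$ by $x_i=-x_{m+i}=t_i$, where $\mu\phi'(t_i)=1/i$. This is a stationary point of $P_\mu$, and it tends to $0$ as $\mu\to\infty$. For large $\mu$ the potential is strictly convex, so $x(\mu)$ is its minimizer.

Here $H=-\frac14aa^T$ with $a_i=a_{m+i}=1/i$. From $\phi''\ge1+(\phi')^2$ we get
$$\tfrac14\,a^T\big(\mu\nabla^2\Phi(x(\mu))\big)^{-1}a\le\frac12\sum_{i\ge1}\frac\mu{1+\mu^2i^2}\le\frac\pi4<1.$$
So $\nabla^2P_\mu(x(\mu))\succ0$ for every $\mu>0$.

We have $q(x(\mu))\ge-2h$, $u_e=2h$ and $l_e\le q(e)=-h^2/2$. Thus $(u_e-q(x(\mu)))/(u_e-l_e)\le8/(4+h)\le8/\log n$. The last assertion follows from Proposition 1. ∎

In this example the variables act on about $\log n$ different scales, which equal weights do not reflect. To analyze splitting weights we need a form of the rounding estimates of Rietz [12] and Nesterov [10,11]; see also [1].

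Let $g,g'$ be independent standard normal variables, and let $0<r\le1$. The function $\psi_r(g)=E[\operatorname{sign}(\sqrt r\,g+\sqrt{1-r}\,g')\mid g]$ takes values in $[-1,1]$. The classical formulas for Gaussian signs give
$$a_r:=E\,g\psi_r(g)=\sqrt{2r/\pi},\qquad b_r:=E\,\psi_r(g)^2=\frac2\pi\arcsin r.\tag{3.3}$$

**Lemma 3.4.** Let $c=0$, and let $\Lambda$ be diagonal with $H+\Lambda\succeq0$. For every $Z\succeq0$ with $Z_{ii}\le1$,
$$r\,(H+\Lambda)\bullet Z\le\pi u_e+(\arcsin r)\,\Lambda\bullet Z.$$

*Proof.* Write $Z_{ij}=z_iz_jE\,g_ig_j$, where $0\le z_i\le1$ and the $g_i$ are jointly Gaussian, each standard normal. The vector with entries $\xi_i=z_i\psi_r(g_i)$ lies in $\Omega$. Each $\psi_r(g_i)-a_rg_i$ is uncorrelated with every $g_j$, so $E\,\xi\xi^T\succeq a_r^2Z$. Hence
$$a_r^2(H+\Lambda)\bullet Z\le E\,\xi^T(H+\Lambda)\xi\le2u_e+b_r\,\Lambda\bullet Z.\qquad∎$$

**Lemma 3.5.** Let $c=0$, and suppose that the positive weights satisfy
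$$H+W\succeq0,\qquad T:=\operatorname{tr}W\le1.0001\,\tau.\tag{3.4}$$
Then for $\frac15\le\mu\le1$,
$$6\beta(\mu)\ge T\log(1/\mu)-0.021\,T-3.2\,u_e.$$

*Proof.* Let $M=H+W$, and take $X$ from Proposition 3. Then
$$M\bullet X+\sum_i\omega_i(1-X_{ii})=T-\tau\le10^{-4}T,\tag{3.5}$$
and both terms on the left are nonnegative.

Suppose that $H+\mu\nabla^2\Phi(x)\succeq0$. Put
$$\theta_i=\mu\phi''(x_i)\ge\tfrac15,\qquad s_i=\frac8{5\theta_i+3}\in(0,2],\qquad S=\operatorname{diag}(s_i),\qquad Y=S-I.$$
Taking the inner product of $H+\mu\nabla^2\Phi(x)$ with $SXS$ gives
$$0\le M\bullet SXS+\sum_i\omega_i(\theta_i-1)s_i^2X_{ii}.\tag{3.6}$$
Since $M\bullet SXS=\|M^{1/2}(Y+I)X^{1/2}\|_F^2$, we have $M\bullet SXS\le1.01\,M\bullet YXY+101\,M\bullet X$. Lemma 3.4 with $r=1$ and $Z=YXY$ then yields
$$M\bullet SXS\le3.2\,u_e+1.6\sum_i\omega_i(s_i-1)^2X_{ii}+101\,M\bullet X.\tag{3.7}$$
By direct calculation,
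$$(\theta_i-1)s_i^2+1.6(s_i-1)^2=h(\theta_i),\qquad\text{where } h(\theta)=\frac{8(\theta-1)}{5\theta+3},$$
and $|h(\theta)|\le1.6$ for $\theta\ge\frac15$. Combining (3.5)–(3.7), we obtain
$$0\le\sum_i\omega_ih(\theta_i)+3.2\,u_e+0.0101\,T.\tag{3.8}$$

The derivative of $\log\theta-h(\theta)$ has the sign of $(\theta-1)(25\theta-9)$. Its minimum on $[\frac15,\infty)$ is therefore attained at $\frac15$ or at $1$, where the values are $1.6-\log5>-0.01$ and $0$. Also $\phi''(t)\le(1-t^2)^{-3}=e^{6\phi(t)}$. Thus $h(\theta_i)\le0.01+\log\mu+6\phi(x_i)$. Substitution in (3.8) proves the lemma. ∎

**Theorem 3.6.** Let $c=0$, let $H$ be any symmetric matrix, and assume (3.4).

(a) Every admissible sequence with $\mu_{K-1}\le\frac15$ ends at a $\frac34$-minimum solution.

(b) Every local minimizer of $P_{1/5}$ is a $\frac9{10}$-minimum solution.

*Proof.* Proposition 3 gives $-T/2\le l_e$.

(a) The integral of $\log(1/\max\{\mu,\frac15\})$ over $(0,1)$ is $\frac45$. So Lemma 3.5 gives $B(\mu_{K-1})\ge B(\frac15)\ge(0.779\,T-3.2\,u_e)/6$. By Lemma 3.1,
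$$q(x^K)\le-0.98\,B(\mu_{K-1})\le-\tfrac18T+\tfrac34u_e\le\tfrac14l_e+\tfrac34u_e.$$

(b) At a local minimizer, $x^T\nabla P_{1/5}(x)=0$. Since $t\phi'(t)=e^{2\phi(t)}-1\ge2\phi(t)$, this gives $q(x)\le-\frac15\Phi(x)\le-\frac15\beta(\frac15)$. By Lemma 3.5,
$$q(x)\le-\tfrac1{20}T+\tfrac9{10}u_e\le\tfrac1{10}l_e+\tfrac9{10}u_e.\qquad∎$$

**Theorem 3.7.** With suitable parameters, Algorithm A attains the bound of Theorem 3.2 with $O(n^2\log n)$ subproblems. If $c=0$ and a nonnegative diagonal $\tilde D$ with $H+\tilde D\succeq0$ and $\operatorname{tr}\tilde D\le1.00005\,\tau$ is given, it finds a $\frac34$-minimum solution with $O(n)$ subproblems.

*Proof.* For the first claim take $W=I$ and $\mu_0=\max\{-\lambda_{\min}(H),\|c\|_\infty\}$. If $\mu_0=0$, the center is optimal. Evaluating $q$ at a unit eigenvector, at the coordinate vectors, and at their negatives shows that $\mu_0\le2(u_e-l_e)$. Also $|l_e|\le\frac32n\mu_0$. Take the least $K$ with $\mu_{K-1}\le\mu_0/(12nL)$ and apply Proposition 2.

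For the second claim we may assume $\tau>0$, since otherwise the center is optimal. The weights $W=\tilde D+2\cdot10^{-5}(\operatorname{tr}\tilde D/n)I$ satisfy (3.4), and $|l_e|/\omega_{\min}=O(n)$. Take $\mu_0=1$ and the least $K$ with $\mu_{K-1}\le\frac15$, and apply Proposition 2. ∎

**Remark.** Any method that decreases $q$, such as gradient projection, can be started from $x^K$. One then obtains an approximate KKT solution that also satisfies these bounds.

## 4. Choosing the barrier

In this section $c=0$ and the splittings have exactly least trace. We delete the variables that correspond to zero rows of $H$, and we use the weights
$$\omega_i=d_i+d_i'.$$
These are positive. Indeed, $d_i=d_i'=0$ would force $H_{ii}=0$, and then row $i$ of $D+H\succeq0$ would vanish. If $H\preceq0$, then $D'=0$ and $W=D$.

**Lemma 4.1.** Let $\Gamma=\operatorname{diag}(\Gamma_i)\succ0$ satisfy $\Gamma\succeq D'$ and $\Gamma\succeq D'-H$. Then
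$$\sum_i\frac{\omega_i^2}{\Gamma_i}\le\sum_i\omega_i=\tau+\tau'.$$

*Proof.* Let $N=D'-H$. From $0\preceq N\preceq\Gamma$ we get $N^{1/2}\Gamma^{-1}N^{1/2}\preceq I$, and hence $N\Gamma^{-1}N\preceq N$. By (2.4), $NX=WX$, and so $NXN=WXW$. Taking the inner product with $X$ gives
$$\sum_iX_{ii}\,\omega_i^2/\Gamma_i\le\sum_iX_{ii}\,\omega_i.$$
If $X_{ii}<1$, then $d_i=0$, so $\omega_i=d_i'\le\Gamma_i$. Hence $(1-X_{ii})\omega_i^2/\Gamma_i\le(1-X_{ii})\omega_i$ for every $i$. Adding these inequalities completes the proof. ∎

**Theorem 4.2.** Let $H\preceq0$ and $W=D$. Suppose that the kernel satisfies $\phi=f(1/\phi'')$ with $f$ convex on $(0,1]$. Then every admissible sequence with $\mu_{K-1}\le1$ ends at an $\epsilon$-minimum solution, where
$$1-\epsilon=2\sigma^2\int_0^1f(\max\{\mu,\mu_{K-1}\})\,d\mu.$$
As $\sigma\to1$ and $\mu_{K-1}\to0$, this number tends to
$$\gamma(\phi)=2\int_0^1f(\mu)\,d\mu=2\int_0^1\frac{\phi'(t)}{\phi''(t)}\,dt.$$
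The hypothesis holds for the following kernels.

| Kernel | $\phi(t)$ | $\gamma(\phi)$ |
|---|---|---|
| Logarithmic | $-\frac12\log(1-t^2)$ | $2\log2-1$ |
| Entropy | $\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$ | $(4\log2-1)/3$ |
| Gaussian | $\frac2\pi(1-e^{-z^2})$, where $t=\operatorname{erf}z$ | $2/\pi$ |

*Proof.* Let $0<\mu\le1$ and $H+\mu\nabla^2\Phi(x)\succeq0$. Lemma 4.1 with $\Gamma=\mu\nabla^2\Phi(x)$ gives
$$\frac1\tau\sum_i\frac{d_i}{\phi''(x_i)}\le\mu.$$
The function $f$ is decreasing, because $\phi$ and $\phi''$ both increase on $[0,1)$. Jensen's inequality therefore gives $\Phi(x)\ge\tau f(\mu)$, that is, $\beta(\mu)\ge\tau f(\mu)$. By Lemma 3.1 and Proposition 3,
$$q(x^K)\le-(1-\epsilon)\tau/2\le(1-\epsilon)l_e.$$
Since $u_e=0$, this is the first assertion. The limit follows by monotone convergence. The two integrals for $\gamma$ measure the area under the graph of $f$ along the two axes.

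For the logarithmic kernel, $\log\phi''=2\phi+\log(2e^{2\phi}-1)$ is concave and increasing in $\phi$. So $f$ is a convex increasing function of $-\log\mu$, and hence is convex. Here $\phi'/\phi''=t(1-t^2)/(1+t^2)$.

For the entropy, $1/\phi''=1-t^2$, and $\phi=\sum_{k\ge1}t^{2k}/(2k(2k-1))$ is convex in $t^2$. Here $\phi'/\phi''=(1-t^2)\operatorname{artanh}t$.

For the Gaussian kernel, $\phi'=2z/\sqrt\pi$ and $\phi''=e^{z^2}$, so $f(\mu)=\frac2\pi(1-\mu)$. Integration gives the three values. ∎

**Remark.** The Gaussian kernel is optimal. The proof shows that $\gamma(\phi)\le2|l_e|/\tau$, and by Grothendieck's example the infimum of this ratio over all nonzero $H\preceq0$ is $2/\pi$; see [1,2]. Moreover, for $H\preceq0$ it is NP-hard to approximate $|l_e|$ within any constant factor greater than $2/\pi$ [2, Theorem 1.3].

For indefinite $H$, the Gaussian kernel has an analogue that uses the regular splitting of $H$ itself. For $\mu\ge0$ and $|t|<1$, with $g$ standard normal, define
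$$m_i(y)=\max_{|s|\le1}\big(ys-\tfrac12d_i's^2\big),\qquad U_i(\mu,y)=E\,m_i(y+\mu\omega_ig),$$
$$V_i(\mu,t)=\sup_y\big(yt-U_i(\mu,y)\big)-\tfrac12d_i't^2,\qquad \tilde P_\mu(x)=q(x)+\sum_iV_i(\mu,x_i).$$
By convex duality $V_i(0,t)=0$, so $\tilde P_0=q$.

**Lemma 4.3.** If $\mu>0$ and $x\in\Omega^0$ is a local minimizer of $\tilde P_\mu$, then
$$\tilde P_{\nu}(x)\le\tilde P_\mu(x)+(\mu-\nu)\mu(\tau+\tau')\qquad\text{for }0\le\nu\le\mu.$$

*Proof.* The function $m_i$ is convex, and its slope rises from $-1$ to $1$. When $d_i'>0$, the slope is Lipschitz with constant $1/d_i'$. So $U_i$ is jointly convex, and for $\mu>0$ it is smooth and satisfies
$$\partial_y^2U_i>0,\qquad d_i'\,\partial_y^2U_i\le1,\qquad\partial_\mu U_i=\mu\omega_i^2\,\partial_y^2U_i.$$
The last identity is Gaussian integration by parts.

The supremum defining $V_i(\mu,x_i)$ is attained at the unique $y_i$ with $\partial_yU_i(\mu,y_i)=x_i$. Put $\Gamma_i=1/\partial_y^2U_i(\mu,y_i)\ge d_i'$. Then, at $(\mu,x_i)$,
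$$\partial_t^2V_i=\Gamma_i-d_i',\qquad\partial_\mu V_i=-\mu\omega_i^2/\Gamma_i.$$
Local minimality gives $\Gamma\succeq D'-H$. By Lemma 4.1, $-\partial_\mu\tilde P_\mu(x)\le\mu(\tau+\tau')$.

Finally, $V_i$ is concave in $\mu\ge0$, because it comes from maximizing over $y$ a function that is jointly concave in $(\mu,y)$. The claim is the tangent inequality at $\mu$. ∎

**Theorem 4.4.** Let $c=0$, and let $H$ be any symmetric matrix without zero rows. Let $0.99\le\sigma<1$, $\mu_k=\sigma^{k-1}\sqrt{1.92/\pi}$, and $\mu_K\le0.01$. Put $x^0=0$. For $1\le k\le K$, let $x^k\in\Omega^0$ be any local minimizer of $\tilde P_{\mu_k}$ with $\tilde P_{\mu_k}(x^k)\le\tilde P_{\mu_k}(x^{k-1})$. Then $x^K$ is a $\frac37$-minimum solution.

*Proof.* Take $r=0.96$ in (3.3), and write $a=a_r$ and $b=b_r$. Then $a=\mu_1$, $a^2=0.6111\ldots$ and $b-a^2=0.2081\ldots$

Apply Lemma 4.3 from each $\mu_k$ to $\mu_{k+1}$, and finally from $\mu_K$ to $0$. Together with the descent conditions this gives
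$$q(x^K)\le\tilde P_a(0)+(\tau+\tau')\Big(\frac{a^2}{1+\sigma}+\mu_K^2\Big).$$
Since $U_i$ is even and convex in $y$, we have $V_i(a,0)=-U_i(a,0)$. The choice $s=\psi_r(g)$ in the definition of $m_i$ gives $U_i(a,0)\ge a^2\omega_i-\frac12b\,d_i'$. Therefore
$$-2q(x^K)\ge a^2\tau-(b-a^2)\tau'-(\tau+\tau')\Big(a^2\,\frac{1-\sigma}{1+\sigma}+2\mu_K^2\Big).$$
The last bracket is less than $0.0033$, so
$$-2q(x^K)\ge0.607\,\tau-0.212\,\tau'.\tag{4.1}$$

Lemma 3.4 with $r=0.8$, $\Lambda=D$ and $Z=X'$ gives $0.8\,\tau'\le\pi u_e+(\arcsin0.8-0.8)\tau$. Hence $\tau'\le3.93\,u_e+0.16\,\tau$. Substituting in (4.1),
$$-2q(x^K)\ge0.573\,\tau-0.834\,u_e\ge\tfrac47\tau-\tfrac67u_e.$$
Since $-\tau/2\le l_e$, we conclude that $q(x^K)\le\frac47l_e+\frac37u_e$. ∎

Sequences as in Theorem 4.4 exist. For $\mu>0$ each $V_i$ is bounded and convex in $t$, with infinite slope at $\pm1$, so $\tilde P_\mu$ attains its minimum in $\Omega^0$. By homogenization the theorem applies to every QPB problem.

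The error $3/7$ is smaller than the $4/7$ stated in [10,17]. That numerical gain comes from taking $r<1$ in Lemma 3.4, and randomized rounding with $\psi_r$ would share it. What Theorem 4.4 adds is that every descending sequence of local minimizers attains the bound, with no rounding. We do not claim that $3/4$, $9/10$ or $3/7$ is sharp.
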